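# The Size of Affine Reductions to Directed Shortest Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

An affine reduction solves a problem on a given graph by one directed shortest path computation. Its network does not depend on the edge lengths, and its arc lengths are affine functions of them. For shortest paths in an $n$-vertex undirected graph with negative edges but no negative cycles, we show that the worst-case size of such a reduction is $2^{\Theta(n)}$, even if the signs are known in advance. The same lower bound holds for a shortest pair of disjoint paths with nonnegative lengths, although two successive shortest path computations solve that problem.

When the affine functions have integer coefficients the bound extends to approximation. For disjoint paths, a factor $\rho$ requires size $2^{\Omega(n/(\rho\log 2\rho))}/n^{O(1)}$, and size $2^{O(n/\rho)}n^{O(1)}$ suffices. The lower bounds hold for all $(\min,+)$ circuits, and they carry over to bidirected flow and to minimum cost augmenting paths.

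## 1. Introduction

Shortest paths in an undirected graph with negative edges are computed by matching techniques. Gabow [G] treats the problem as a bidirected flow problem and remarks that the algorithms for directed graphs do not apply. Thirty years later Gabow and Sankowski [GS] record that no reduction to directed graphs is known.

The discussion in [G] separates two styles of reduction. In the first, one instance is translated into one instance. In the second, a sequence of instances is built, each from the solution of the one before; the sparse substitutes of [G] are used in this way. This suggests a question. If the target is the directed shortest path problem, what does it cost to insist on the first style?

Some restriction is needed, since a translation could solve the problem itself. Fix a graph with edge set $E$ and a set $W\subseteq\mathbb R^E$ of allowed length functions. An *affine reduction* is a directed network with a source and a sink, in which each arc is labelled by an affine function of $w$. For every $w\in W$ the network must have no negative cycle, and its source-sink distance must be the optimum value for $w$. Its *size* is the number of arcs. It is *integral* if the coefficients of the variables are integers. It is *$\rho$-approximate* if the distance need only lie between the optimum and $\rho$ times the optimum.

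The network can depend on the graph and on $W$ in any way. Vertex splitting, layering, product constructions and gadgets with large constants are all affine reductions. We prove the following.

(1) **Two disjoint paths, exact.** Given nonnegative lengths, find two vertex-disjoint paths of least total length from one pair of vertices to another. On a complete bipartite graph with $n$ vertices, every affine reduction has size $2^{\Omega(n)}$. Suurballe's algorithm [Su] uses two shortest path computations of linear size, where the second network depends on the first path. So the two styles of reduction are exponentially far apart.

(2) **Two disjoint paths, approximate.** On the same graph, every integral $\rho$-approximate reduction has size $2^{\Omega(n/(\rho\log2\rho))}/n^{O(1)}$. Every graph has one of size $2^{O(n/\rho)}n^{O(1)}$. Thus the best worst-case factor of an integral reduction of polynomial size lies between $\Omega(n/\log^2n)$ and $O(n/\log n)$.

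(3) **Undirected shortest paths.** There are $n$-vertex graphs on which every affine reduction has size $2^{\Omega(n)}$. This holds even if the negative edges are a known matching with lengths $-1$, and all other lengths lie in $[1,1+\varepsilon]$, for any $\varepsilon>0$. A known set of $k$ negative edges can be handled by $2^k$ copies of the graph, so the exponent has the right order.

(4) **Related problems.** The lower bounds of (1) and (2) hold for minimum cost flow of value two, unit capacity bidirected flow with a single two-tailed edge, minimum cost augmenting path, and shortest odd path. All four have nonnegative lengths.

We prove the lower bounds for $(\min,+)$ circuits, the usual model of pure dynamic programming. Jerrum and Snir [JeS] gave exponential bounds in this model for problems such as assignment. Jukna and Seiwert [JS19] gave $2^{\Omega(\sqrt n)}$ for minimum spanning trees. Other bounds appear in [Ju, KN].

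The closest work is [JS20], which introduced lower bounds for approximating circuits. For minimization problems it draws on the monotone Boolean complexity of the feasibility question. That method cannot give (1) or (2), since Menger's theorem yields small monotone circuits for the existence of two disjoint paths. Nor can extension complexity [Ro], since the problem is a small linear program. We know of no earlier superpolynomial bound for the problems in (1) or (3).

Several ingredients are borrowed.

- Parse trees are split as in [H, VSBR].
- Computations are cut and spliced as in the lower bounds for read-$k$ branching programs [BRS].
- The random experiment of Section 2 is modelled on Razborov's proof for set disjointness [Ra].
- The removal of negative coefficients follows [JSS].

The main new step is in Section 4, where each occurrence of a variable is replaced at its own scale. This brings the exponent within a factor $\log2\rho$ of optimal.

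Our bounds say nothing about networks that depend on the exact lengths, or about circuits with maximum or subtraction gates. The approximation bound is proved only for integer coefficients.

Section 2 introduces circuits, the hard graph and the random experiment. Sections 3 and 4 prove the two lower bounds, and Section 5 gives the upper bounds. Section 6 derives (3) and (4). Logarithms are to base 2.

## 2. Basic Problems and Circuits

A *circuit* is an acyclic network whose inputs are affine functions of $w$. Its other nodes are $\min$ gates and $+$ gates, each with two arguments. One node is the output. The *size* is the number of nodes, and *integral* has the same meaning as before.

The Bellman-Ford recurrence turns an affine reduction of size $S$ into a circuit of size $O(S^2)$ with the same value on $W$. It preserves integrality. So it suffices to bound circuits.

A *parse tree* is obtained by unfolding the circuit from the output, keeping both arguments of each $+$ gate and one argument of each $\min$ gate. The sum of its leaves is a *form* of the circuit. The circuit computes the minimum of its forms. Forms of other nodes are defined in the same way. We identify a linear form with its coefficient vector $x$, and write $x(D)=\sum_{e\in D}x(e)$.

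The hard graph $G_N$, for $N\ge2$, has *junctions* $a_0,\dots,a_N,b_0,\dots,b_N$ and $4N+1$ *middle vertices*. Each junction is adjacent to each middle vertex. So there are $n=6N+3$ vertices.

A *linkage* is a pair of vertex-disjoint paths from $\{a_0,b_0\}$ to $\{a_N,b_N\}$. Let $\lambda(w)$ be the least length of a linkage. A circuit $C$ *approximates $\lambda$ within $\rho$* if, for some $\varepsilon>0$,
$$\lambda(w)\le C(w)\le\rho\lambda(w)\qquad\text{for all }w\in[0,\varepsilon]^E .$$
When $\rho=1$ we say that $C$ *computes* $\lambda$.

The pairs $(a_{k-1},a_k)$ are the $N$ *left stages*, and the pairs $(b_{k-1},b_k)$ are the $N$ *right stages*. A *route* for a stage is a path of two edges joining its junctions through a middle vertex.

A *plan* selects one route for each stage, with distinct middle vertices. It is a linkage with $4N$ edges. A *menu* selects two routes for each stage, again with distinct middle vertices. The routes of a menu are edge-disjoint, and a menu contains $2^{2N}$ plans.

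**Lemma 2.1.** Let a circuit of size $S$ approximate $\lambda$ within $\rho$. Then some circuit of size $O(S)$ has the following properties. It is integral if the given circuit is.

**Normal Form Properties**

(i) Every input is a linear function with nonnegative coefficients.

(ii) If an edge set $Y$ contains no linkage, then every form $x$ has $x(E-Y)\ge1$.

(iii) Every plan $P$ has a parse tree $T(P)$ whose form $x$ is supported on $P$ and has $x(E)\le4\rho N$. If $\rho=1$, this form is the incidence vector $\chi_P$.

**Proof.** Whenever the arguments of a $\min$ gate differ at $w=0$, replace the gate by the smaller argument. This does not change the function near 0. Now all forms of a node have the same constant term, and at the output this term is $C(0)=0$. So we can delete the constant terms of the inputs without changing the output.

The circuit is now positively homogeneous. Hence $\lambda(w)\le C(w)\le\rho\lambda(w)$ for all $w\ge0$. In particular every form $x$ of the output satisfies $x\cdot w\ge\lambda(w)\ge0$ for all $w\ge0$, so $x\ge0$.

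For a node $g$ let $m_g$ be the coordinatewise minimum of its forms. We compute $g'=g-m_g\cdot w$ in place of $g$. For an input, $g'=0$. If $g=g_1+g_2$ then $g'=g_1'+g_2'$. If $g=\min(g_1,g_2)$ then
$$g'=\min\bigl(g_1'+(m_{g_1}-m_g)\cdot w,\ \ g_2'+(m_{g_2}-m_g)\cdot w\bigr).$$
At the output $g$, add back $m_g\cdot w$. All the new inputs have nonnegative coefficients, and the forms of the output are unchanged. This gives (i).

For (ii), let $w$ be 0 on $Y$ and 1 elsewhere. Then $x(E-Y)=x\cdot w\ge\lambda(w)\ge1$.

For (iii), let $w$ be 1 on $P$ and $K$ elsewhere. Some form has $x\cdot w\le4\rho N$. There are finitely many forms, so for large $K$ this form is supported on $P$. Property (ii) with $Y=P-e$ gives $x(e)\ge1$ for each $e\in P$. If $\rho=1$ this forces $x=\chi_P$. ∎

Both lower bounds splice parse trees to get a form that violates (ii). The set $Y$ comes from the following experiment.

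**Step 1.** Label the middle vertices uniformly at random, using two labels $p_k,q_k$ for each of the $2N$ stages $k$ and one spare label $z$. Let $P$ be the plan that goes through $p_k$ at every stage $k$.

**Step 2.** Choose a left stage $i$ and a right stage $j$, uniformly and independently.

**Step 3.** Let $\Pi_i$ be the menu that offers $p_i$ and $z$ at stage $i$, and $p_k,q_k$ at every other stage $k$. Define $\Pi_j$ in the same way.

**Step 4.** Let $Y$ consist of the routes through $p_k$ and $q_k$ for all stages $k\ne i,j$, together with the routes through $z$ for stages $i$ and $j$.

**Lemma 2.2.** (a) $Y$ contains no linkage. This remains true if we add one edge incident to $p_i$ or $q_i$.

(b) The pair $(\Pi_i,P)$ is independent of $(i,j)$. Given $\Pi_i$, the plan $P$ is uniform among the plans of $\Pi_i$. The same holds for $\Pi_j$.

**Proof.** (a) In $Y-z$, the component of $a_0$ contains only left junctions that precede stage $i$. The component of $b_0$ contains only right junctions that precede stage $j$. So every path from $\{a_0,b_0\}$ to $\{a_N,b_N\}$ passes through $z$. The vertices $p_i,q_i$ are on no edge of $Y$, so the added edge is pendant.

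(b) Fix $i$ and $j$. Exchanging the labels $q_i$ and $z$ preserves the distribution of Step 1. So $(\Pi_i,P)$ is distributed like the menu of all $p_k,q_k$ together with the plan of all $p_k$. This distribution does not depend on $i,j$, and in it each plan of the menu is equally likely. ∎

The next observation says that a short description cannot pin down many routes.

**Forcing Principle.** Fix a menu $\Pi$ and a number $t$. Let $\mathcal K$ be a set of *keys*, and let each key $\kappa$ have a set $F(\kappa)$ of routes of $\Pi$. Choose a plan $P$ of $\Pi$ uniformly. With probability at least $1-|\mathcal K|2^{-t}$, every set $F(\kappa)$ contained in $P$ has at most $t$ routes.

**Proof.** A given set $F$ of routes lies in $P$ with probability at most $2^{-|F|}$. Add these probabilities over the keys with $|F(\kappa)|>t$. ∎

## 3. Exact Reductions, Real Coefficients

This section bounds circuits that compute $\lambda$. One cut in each parse tree is enough.

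Take the circuit of Lemma 2.1 with $\rho=1$. Write each input as a sum of inputs that involve at most one variable. Let $S'$ be the resulting size. If the original size is $S$, then $S'=O(SN^2)$.

Consider a plan $P$. The subtree at any node of $T(P)$ has a form $\alpha$ with $0\le\alpha\le\chi_P$. Say that $\alpha$ *touches* a stage if it is positive on an edge of $P$'s route for that stage. A leaf touches at most one stage, and the root touches all $2N$.

Choose a lowest node that touches more than $2N/3$ stages. Its children touch at most $2N/3$ each, so it touches at most $4N/3$. Let $g(P)$ be the circuit node of which it is a copy. Let $\alpha_P$ be the form of its subtree, and put $\beta_P=\chi_P-\alpha_P$.

Subtrees rooted at copies of the same circuit node are interchangeable. Thus
$$g(P')=g(P'')\quad\Longrightarrow\quad\alpha_{P'}+\beta_{P''}\text{ is a form of the circuit.}\tag{3.1}$$

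The two sides of $G_N$ are symmetric. So we may assume that for at least half of all plans, $\alpha_P$ touches at least as many left stages as right stages. For such a plan, $\alpha_P$ touches more than $N/3$ left stages and misses at least $N/3$ right stages. In the experiment of Section 2, therefore,
$$\Pr[\alpha_P\text{ touches }i\text{ and not }j]\ge\tfrac12\cdot\tfrac13\cdot\tfrac13=\tfrac1{18}.\tag{3.2}$$

**Lemma 3.1.** For any $t>0$, with probability at least $1-2S'2^{-t}-t/N$ the menu $\Pi_i$ contains a plan $P'$ such that

(a) $P'$ goes through $z$ at stage $i$;

(b) $g(P')=g(P)$;

(c) $\alpha_{P'}$ touches $j$ if and only if $\alpha_P$ does.

The same holds with $i$ and $j$ exchanged.

**Proof.** Condition on $\Pi_i$ and $j$. Let the key of a plan $P'$ consist of $g(P')$ and one bit telling whether $\alpha_{P'}$ touches $j$. There are at most $2S'$ keys. For each key $\kappa$ that occurs, let $F(\kappa)$ be the set of routes common to all plans of $\Pi_i$ with that key.

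The plan $P$ contains the set $F$ of its own key. By Lemma 2.2(b) and the Forcing Principle, $|F|\le t$ except with probability $2S'2^{-t}$. The stage $i$ is independent of $(\Pi_i,P,j)$. So if $|F|\le t$, the route of $P$ at stage $i$ lies in $F$ with probability at most $t/N$.

If that route is not in $F$, some plan $P'$ with the same key avoids it. The only other route at stage $i$ goes through $z$. ∎

**Theorem 3.1.** Every circuit that computes $\lambda$ on $G_N$ has size $\Omega(2^{N/100}/N^2)$. Hence every affine reduction has size $2^{\Omega(n)}$.

**Proof.** Put $t=N/100$ and suppose $S'\le2^t/200$. The two versions of Lemma 3.1 fail with total probability at most $0.04$, which is less than $1/18$. By (3.2) there is an outcome with plans $P'$ in $\Pi_i$ and $P''$ in $\Pi_j$ such that:

- $g(P')=g(P'')$;
- $P'$ goes through $z$ at stage $i$, and $\alpha_{P'}$ does not touch $j$;
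- $P''$ goes through $z$ at stage $j$, and $\alpha_{P''}$ touches $i$.

By (3.1), $x=\alpha_{P'}+\beta_{P''}$ is a form. The vector $\alpha_{P'}$ is supported on $Y$.

The route of $P''$ at stage $i$ goes through $p_i$ or $q_i$. Call its edges $e$ and $f$, where $\alpha_{P''}(e)>0$. All other edges of $P''$ are in $Y$. So the only edge outside $Y+f$ on which $x$ can be positive is $e$, and
$$x(e)=1-\alpha_{P''}(e)<1 .$$
By Lemma 2.2(a), $Y+f$ contains no linkage. This contradicts Normal Form Property (ii). Thus $S'>2^{N/100}/200$. ∎

## 4. Approximate Reductions, Integer Coefficients

This section bounds integral circuits that approximate $\lambda$ within $\rho$, where $1\le\rho\le N$. A route can now occur many times in $T(P)$. We must remove every occurrence of the routes at stages $i$ and $j$.

Put $M=4\rho N$ and take the circuit of Lemma 2.1. Lower every input coefficient that exceeds $\lfloor M\rfloor+1$ to that value. This changes neither the support of any parse tree nor the trees $T(P)$. Then write each nonzero input as a sum of single variables. If the original size is $S$, the new size is $S'=O(SN^4)$.

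Every leaf of a parse tree is now a variable or 0. We identify a variable leaf with its edge. The circuit has these two properties:

- The edges in the leaves of any parse tree contain a linkage.
- The tree $T(P)$ has at most $M$ variable leaves, all of them edges of $P$.

Write $T_u$ for the subtree of a parse tree at node $u$. A *piece* is either a subtree $T_u$, or a difference $T_u-T_v$ where $v$ is a proper descendant of $u$. Its *mass* is its number of variable leaves. We use only pieces with mass between 1 and $M$.

The *key* of a piece records its mass and the circuit nodes of which $u$ and $v$ are copies ($v$ may be absent). The set $\mathcal K$ of keys has $|\mathcal K|\le2S'^2M$. If node-disjoint pieces of a parse tree are replaced by pieces with the same keys, the result is again a parse tree.

**Lemma 4.1.** A piece of mass $\mu\ge2$ contains at most five node-disjoint pieces, each of mass at most $\mu/2$, that together hold all its variable leaves.

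**Proof.** We discard empty parts and parts of mass 0 throughout.

First let the piece be $T_u$. Take a lowest node $y$ such that $T_y$ has mass more than $\mu/2$. Then $y$ has two children $y_1,y_2$. The three pieces $T_u-T_y$, $T_{y_1}$, $T_{y_2}$ suffice.

Now let the piece be $T_u-T_v$. On the path from $u$ to $v$, take the lowest node $y$ such that $T_y-T_v$ has mass more than $\mu/2$. It has a child $y_1$ on the path and another child $y_2$. The pieces $T_u-T_y$ and $T_{y_1}-T_v$ have mass at most $\mu/2$. If $T_{y_2}$ has mass more than $\mu/2$, split it in three by the first case. ∎

Fix $t$ with $1\le t\le M$, and put $h=\lceil\log(M/t)\rceil$. For each plan $P$ fix a *hierarchy* of pieces as follows. Start with $T(P)$ as the root, and use Lemma 4.1 to split every piece of mass more than $t$ into children.

Any two pieces of the hierarchy are nested or node-disjoint. The unsplit pieces have total mass at most $M$. The split pieces occupy at most $h$ levels, so they have total mass at most $hM$.

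Next fix a menu $\Pi$. A piece is *in* $\Pi$ if all its variable leaves are edges of $\Pi$. It *uses* a route of $\Pi$ if one of its leaves is an edge of that route. Let $F(\kappa)$ be the set of routes used by every piece in $\Pi$ with key $\kappa$. Here pieces of all parse trees are considered, and $F(\kappa)$ is empty if there is no such piece.

Let $P$ be a plan of $\Pi$. Call $P$ *good* for $\Pi$ if $|F(\kappa)|\le t$ for the key $\kappa$ of every piece in its hierarchy. Each of these sets $F(\kappa)$ is contained in $P$. So by the Forcing Principle a random plan of $\Pi$ is good with probability at least $1-|\mathcal K|2^{-t}$.

Let $R_k$ be the route of $P$ at stage $k$. A piece $Q$ of the hierarchy, with key $\kappa$, is *loose for $k$* if $R_k\notin F(\kappa)$. In that case some piece in $\Pi$ has key $\kappa$ and does not use $R_k$. Fix one, by a rule depending only on $\Pi$, $\kappa$ and $R_k$, and call it the *substitute* for $Q$. It has the same mass as $Q$.

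Call stage $k$ *stuck* if the root is not loose for $k$. For a stage that is not stuck, define a family $\mathcal S_k$ in two steps.

**Step 1.** For each leaf of $T(P)$ that is an edge of $R_k$, select the smallest piece of the hierarchy that contains the leaf and is loose for $k$.

**Step 2.** Let $\mathcal S_k$ consist of the maximal selected pieces.

The pieces of $\mathcal S_k$ are node-disjoint. Each uses $R_k$, and together they hold all the leaves that are edges of $R_k$. Let $c_k$ be their total mass. For a stuck stage put $\mathcal S_k=\emptyset$ and $c_k=0$.

**Lemma 4.2.** If $P$ is good for $\Pi$, then at most $t$ stages are stuck, and
$$\sum_kc_k\le(5h+1)\,tM .$$

**Proof.** The first claim is the definition of good, applied to the root.

For the second, we count the families that contain a given piece $Q$. If $Q$ is unsplit it has mass at most $t$. So it uses at most $t$ routes and belongs to at most $t$ families.

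Suppose $Q$ is split and $Q\in\mathcal S_k$. Then $Q$ was selected for some leaf, and the child of $Q$ holding that leaf is not loose for $k$. So $R_k$ belongs to the set $F$ of that child's key. There are at most five children, so this happens for at most $5t$ stages $k$.

Summing masses gives $tM+5t\cdot hM$. ∎

**Lemma 4.3.** $\displaystyle |\mathcal K|2^{-t}+\frac tN+\frac{2(5h+1)tM}{N^2}\ \ge\ \frac12 .$

**Proof.** Run the experiment of Section 2. Construct $\mathcal S_i$ and its substitutes from the menu $\Pi_i$. Construct $\mathcal S_j$ and its substitutes from $\Pi_j$. Both families come from the hierarchy of $P$.

Say that $i$ *fails* if one of the following occurs:

(a) $P$ is not good for $\Pi_i$;

(b) $i$ is stuck;

(c) a piece of $\mathcal S_i$, or its substitute, uses a route of $\Pi_i$ at stage $j$.

By Lemma 2.2(b), event (a) has probability at most $|\mathcal K|2^{-t}$. Now condition on a pair $(\Pi_i,P)$ with $P$ good. The stages $i$ and $j$ are still uniform and independent. So (b) has probability at most $t/N$.

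Given $i$ as well, the pieces of $\mathcal S_i$ and their substitutes are determined. They have $2c_i$ variable leaves, so they use routes of at most $2c_i$ stages. Hence (c) has probability at most $2c_i/N$. By Lemma 4.2 the average of $c_i$ over the left stages is at most $(5h+1)tM/N$.

Thus $i$ fails with probability at most the left side of the asserted inequality. Define failure of $j$ symmetrically. It has the same bound.

Suppose the inequality is false. Then in some outcome neither stage fails. Every piece of $\mathcal S_j$ uses $R_j$, and no piece of $\mathcal S_i$ does. So no piece of $\mathcal S_j$ lies inside a piece of $\mathcal S_i$. The reverse holds by symmetry. Hence all the pieces of the two families are node-disjoint, and we can replace them all by their substitutes.

Consider the variable leaves of the resulting parse tree.

- A leaf that was not replaced is an edge of $P$ outside $R_i$ and $R_j$. So it is in $Y$.
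- A leaf of a substitute for $\mathcal S_i$ is an edge of $\Pi_i$. It is on neither $R_i$ nor a route of stage $j$. So it is in $Y$.
- A leaf of a substitute for $\mathcal S_j$ is in $Y$ by symmetry.

The leaves of a parse tree contain a linkage, but $Y$ does not. This is a contradiction. ∎

**Theorem 4.1.** Let $1\le\rho\le N$. Every integral circuit that approximates $\lambda$ within $\rho$ on $G_N$ has size
$$\Omega\!\left(2^{\,N/(2^{14}\rho\log2\rho)}\big/N^5\right).$$
Hence every integral $\rho$-approximate reduction has size $2^{\Omega(n/(\rho\log2\rho))}/n^{O(1)}$.

**Proof.** Put $L=\log2\rho$, so $1\le L\le2\rho$. Take $t=2^{-13}N/(\rho L)$. If $t<1$ there is nothing to prove.

Otherwise $M/t=2^{13}\cdot4\rho^2L\le2^{13}(2\rho)^3$. So $h\le14+3L\le17L$ and $5h+1\le86L$. The last two terms in Lemma 4.3 add up to at most
$$2^{-13}+8\cdot86\cdot2^{-13}<\tfrac14 .$$
Therefore $2S'^2M\ge|\mathcal K|>2^t/4$. Since $S'=O(SN^4)$ and $M=O(N^2)$, we get $S=\Omega(2^{t/2}/N^5)$. ∎

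## 5. Upper Bounds

This section gives two simple reductions that show how little room is left. The first is for disjoint paths.

Consider a graph or digraph with $n$ vertices, $m$ edges and nonnegative lengths. Let $A$ and $B$ be pairs of vertices that are joined by two disjoint paths, and let $\lambda$ be the least total length of two such paths. For a vertex set $X$, let $d_X$ be the distance from $A$ to $B$ when $X$ is deleted.

**Step 1.** Put $r=\lfloor\rho\rfloor$. Partition the vertices into classes $V_1,\dots,V_r$ of size at most $\lceil n/r\rceil$.

**Step 2.** Compute
$$\Phi=\sum_{l=1}^r\ \min_{X\subseteq V_l}\bigl(d_X+d_{V_l-X}\bigr).$$

**Theorem 5.1.** For $1\le\rho\le n$, the two disjoint paths problem with nonnegative lengths has an integral $\rho$-approximate reduction of size $2^{O(n/\rho)}n^{O(1)}$.

**Proof.** Each $d_X$ is a distance in a directed copy of the graph. Sums and minima are series and parallel compositions. So $\Phi$ is the distance in a network with $O(r2^{\lceil n/r\rceil}(m+n))$ arcs.

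Take an optimum pair of paths, and let $X$ be the set of vertices of $V_l$ on the second path. The first path avoids $X$ and the second avoids $V_l-X$. So each term of $\Phi$ is at most $\lambda$, and $\Phi\le\rho\lambda$.

Conversely, consider the $2r$ paths that define $\Phi$. Every vertex is avoided by one of them. By Menger's theorem their union contains two disjoint paths from $A$ to $B$. So $\Phi\ge\lambda$. ∎

Theorems 4.1 and 5.1 give the bounds $\Omega(n/\log^2n)$ and $O(n/\log n)$ stated in (2).

The second reduction is the obvious one for undirected shortest paths. Suppose that there are no negative cycles, and that only a known set of $k$ edges can be negative. For each orientation of these edges, make a copy of the graph in which all other edges are directed both ways. Join the $2^k$ copies in parallel.

A simple directed cycle in a copy is either a cycle of the graph or a nonnegative edge traversed twice. So it is not negative. Every simple directed path in a copy is a path of the graph, and every path of the graph occurs in some copy. Thus we have an affine reduction of size $O(2^km)$. The negative edges of any instance form a forest, so when the signs are known we have $k<n$.

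## 6. Shortest Paths and Bidirected Flows

This section transfers the lower bounds. In each case $\lambda(w)$ is the optimum of an instance whose lengths are constants, or constants plus single variables $w(e)$. Substituting these lengths into a circuit preserves its size and its integrality.

We begin with undirected shortest paths. Construct a graph $H_N$ from $G_N$ as follows.

**Step 1.** Replace each vertex $v$ by vertices $v^-,v^+$, joined by an edge of length $-1$.

**Step 2.** Replace each edge $uv$ by edges $u^+v^-$ and $v^+u^-$, both of length $1+w(uv)$.

**Step 3.** Add a *turning edge* $a_N^+b_N^+$ of length 1. Add a vertex $s$, and an edge $sa_0^-$ of length 1. The destination is $b_0^-$.

The graph has $12N+7$ vertices. Its negative edges form a matching. So if all other edges have length at least 1, no cycle is negative and no path from $s$ is negative.

**Lemma 6.1.** If $0\le w(e)\le1/(4N)$ for every $e$, the distance from $s$ to $b_0^-$ in $H_N$ is $\lambda(w)$.

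**Proof.** A path from $s$ begins with a positive edge and has no two consecutive negative edges. It has length at least 1 unless it alternates in sign and ends with a negative edge.

Consider an alternating path of this kind that ends at $b_0^-$. It crosses negative edges from $v^-$ to $v^+$ until it takes the turning edge. Afterwards it crosses them from $v^+$ to $v^-$. Its last edge goes from $b_0^+$ to $b_0^-$, so it does take the turning edge.

The parts before and after the turning edge give two vertex-disjoint paths of $G_N$, from $a_0$ and $b_0$ to $\{a_N,b_N\}$. Every linkage arises in this way. The terms $+1$ and $-1$ cancel, so the path has the length of its linkage. Finally $\lambda(w)\le1$, since a plan has $4N$ edges. ∎

**Theorem 6.1.** Let $\varepsilon>0$. On $H_N$, allow all length functions that are $-1$ on the edges of Step 1 and lie in $[1,1+\varepsilon]$ on the other edges.

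(a) Every circuit or affine reduction that computes the distance from $s$ to $b_0^-$ has size $2^{\Omega(N)}$.

(b) For $1\le\rho\le N$, every integral one that approximates this distance within $\rho$ has size $2^{\Omega(N/(\rho\log2\rho))}/N^{O(1)}$.

Consequently, on $n$-vertex undirected graphs with known signs and no negative cycles, the worst-case size of an affine reduction for shortest paths is $2^{\Theta(n)}$.

**Proof.** Substitute the lengths of Steps 1-3. By Lemma 6.1 the result computes or approximates $\lambda$ for all $w$ with entries between 0 and $\min(\varepsilon,1/(4N))$. Apply Theorems 3.1 and 4.1. The upper bound is in Section 5. ∎

**Theorem 6.2.** Each problem below has instances with $O(N)$ vertices on which bounds (a) and (b) of Theorem 6.1 hold, with nonnegative lengths or costs.

(i) Minimum cost flow of value two in a directed graph with unit capacities.

(ii) Minimum cost bidirected flow with unit capacities, where one edge is directed from both its ends and all other edges are ordinary arcs.

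(iii) Minimum cost augmenting path for a fixed matching of cost zero, in a graph that becomes bipartite when one edge is deleted.

(iv) Shortest simple path with an odd number of edges between two vertices of an undirected graph.

**Proof.** In each case we give an instance with optimum $\lambda(w)$.

(i) Use arcs $v^-v^+$ of cost 0. For each edge $uv$ of $G_N$ use arcs $u^+v^-$ and $v^+u^-$ of cost $w(uv)$. Join a source to $a_0^-,b_0^-$ and join $a_N^+,b_N^+$ to a sink, at cost 0. An integral flow of value two consists of a linkage and possibly some cycles, which have nonnegative cost.

(ii) Delete the source and sink of (i). Add an edge of cost 0 directed from both $a_N^+$ and $b_N^+$. Require net outflow 1 at $a_0^-$ and at $b_0^-$, and 0 elsewhere. Summing over all vertices shows that the new edge carries one unit. The rest of the flow is as in (i).

(iii) In $H_N$ attach a new pendant vertex to $b_0^-$, and match the edges of Step 1. Give the edges of Step 2 cost $w(uv)$, and all other edges cost 0. The proof of Lemma 6.1 shows that augmenting paths correspond to linkages. Deleting the turning edge leaves a bipartite graph.

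(iv) Add an edge $a_Nb_N$ of length 0 to $G_N$. Since $G_N$ is bipartite with all junctions on one side, a simple path from $a_0$ to $b_0$ is odd exactly when it uses this edge. Such a path is a linkage together with the new edge. ∎

In a bipartite graph, the search for a minimum cost augmenting path is a single directed shortest path problem of linear size. Part (iii) shows that one additional edge can make the smallest affine reduction exponential.
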